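# MAXIMAL BOREL DERIVATIVES FOR A MULTIPLIER RULE IN SET-VALUED OPTIMISATION

Claude

*Autonomous unpublished manuscript*

For each fixed number $n\ge2$ of inequality constraints, we construct a Borel enlargement of the lower Dini derivative that satisfies the multiplier rule of Khan and Raciti. The rule is stated for bounded convex processes contained in the derivatives, with the adjacent cone for the equality constraint. On Lipschitz-like maps the enlargement is maximal among local notions that commute with the addition of linear operators. For one constraint, or for all $n$ at once, no maximal notion is Borel.

## 1. INTRODUCTION

All spaces in this paper are nonzero real normed spaces. Suppose that $C\neq\{0\}$ is a pointed convex cone in $Y$, that $C_i\subset Z_i$ ($1\le i\le n$) are convex sets with interior points, that $Q\subset X$ and that $h\in Z$. Given maps $F:X\rightrightarrows Y$, $G_i:X\rightrightarrows Z_i$ and $H:X\rightrightarrows Z$, problem $(P_n)$ is

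$$\text{minimise } F(x)\ \text{ over }\ \Omega:=\{x\in Q\mid h\in H(x),\ G_i(x)\cap -C_i\ne\emptyset\ \text{ for } 1\le i\le n\}.$$

A pair $(\bar x,\bar y)$ with $\bar x\in\Omega$ and $\bar y\in F(\bar x)$ is a *local proper minimiser* if there is a closed pointed convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$ such that $F(x)-\bar y$ misses $-K\setminus\{0\}$ for all $x\in\Omega$ near $\bar x$.

Khan and Raciti [9] adapted the method of Dubovitskii and Milyutin [3] to this problem; see also [7]. Their multiplier rule differentiates each map separately, using Penot's lower Dini derivative [11], which they argue is the derivative suited to the method. A larger derivative would give a stronger necessary condition, so it is natural to ask how large it can be.

The closest work of which we are aware concerns small convex subdifferentials and large convex tangent cones. We mention Michel and Penot [10], Ward [13], Ioffe [6], and Bachir and Lyu [1]. The Michel–Penot and Dini derivatives used in such rules take account of every sufficiently small step length. Ioffe [5] proved a minimality theorem for subdifferentials, but it assumes upper semicontinuity in the base point, which pointwise derivatives lack. Derivatives that ignore some step lengths, subject to an intersection condition, are classical in real analysis [2].

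We show that the answer depends on $n$. For every $n\ge2$ we construct a derivative $D^{(n)}$ that contains the lower Dini derivative and satisfies the rule for $(P_n)$. It is Borel, and it is invariant under linear changes of coordinates. If one more linearisation of a Lipschitz-like map is admitted, together with its linear perturbations and localisations, the rule becomes false. For $n=1$, and for all $n$ simultaneously, no Borel notion has this maximality property. Throughout, the equality constraint is represented by a convex subcone of the adjacent cone, where [9] allows the contingent cone. We explain at the end why this change is needed.

The main step is to construct a Borel family of sets of step lengths that is, up to small displacements, maximal subject to any $n+1$ of them meeting arbitrarily near zero. Each set that has to be excluded is encoded in the sets that exclude it. This idea is borrowed from the Borel maximal eventually different family of Horowitz and Shelah [4]. The negative result adapts the usual category argument against definable ultrafilters; compare [12].

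Section 2 fixes the notation. Section 3 states the two theorems and proves them through four lemmas. Section 4 gives an example and discusses the scope of the results.

## 2. PRELIMINARIES

Choose $\bar z_i\in G_i(\bar x)\cap-C_i$. After translations we may suppose that $\bar x$, $\bar y$ and all $\bar z_i$ are zero, so that $0\in C_i$. Every map to be differentiated will have the origin in its graph, and all derivatives are taken there. We write $G_0:=F$ and $E:=\{x\mid h\in H(x)\}$. The open unit ball is $\mathbb B$, and $S^*$ is the set of continuous linear functionals that are nonnegative on $S$. An *open cone* is a nonempty open convex set invariant under multiplication by positive numbers.

**Definition 2.1.** Let $0\in S\subset X$.

(a) $u\in IT(S)$ if there is $\delta>0$ with $t(u+\delta\mathbb B)\subset S$ for $0<t<\delta$.

(b) $u$ lies in the *adjacent cone* $T^\flat(S)$ if $\operatorname{dist}(tu,S)/t\to0$ as $t\downarrow0$. It lies in the *contingent cone* if this holds along some sequence.

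The *lower Dini derivative* $D_lF$ is defined as follows: $v\in D_lF(u)$ if for every $\varepsilon>0$ there is $\delta>0$ such that $F(tu')$ meets $t(v+\varepsilon\mathbb B)$ whenever $0<t<\delta$ and $u'\in u+\delta\mathbb B$. The map $F$ is *Lipschitz-like* if there are $\kappa,\rho_0>0$ with

$$F(x)\cap\rho_0\mathbb B\subset F(x')+\kappa\|x-x'\|\mathbb B\qquad(x,x'\in\rho_0\mathbb B).$$

A *bounded convex process* is a map $A:X\rightrightarrows Y$ whose graph is a convex cone containing the origin, and which satisfies $\operatorname{dist}(0,A(u))\le c\|u\|$ for some $c$ and all $u$. If $X$ is finite-dimensional, the last condition only says that $A$ has nonempty values. Inclusions between maps refer to their graphs.

Let $L\subset IT(Q)$ be an open cone, let $M\subset T^\flat(E)$ be a closed convex cone, and let $A_0,\dots,A_n$ be bounded convex processes between the same spaces as $G_0,\dots,G_n$. We say that *the rule holds* if there are $p\in L^*$, $q\in M^*$, $\lambda_0\in K^*$ and $\lambda_i\in C_i^*$, not all zero, such that

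$$\sum_{i=0}^n\lambda_i(v_i)\ge p(u)+q(u)\qquad\text{for all }u\in X,\ v_i\in A_i(u).\tag{1}$$

In [9] one has $A_i=D_lG_i$. Because of the translations, the condition $\lambda_i\in C_i^*$ includes complementary slackness. The next lemma is a standard theorem of the alternative.

**Lemma 2.1.** *The rule fails if and only if there are $u\in L\cap M$ and $v_i\in A_i(u)$ with*

$$v_0\in-\operatorname{int}K,\qquad v_i\in-\bigcup_{\tau>0}\tau\operatorname{int}C_i\quad(1\le i\le n).\tag{2}$$

PROOF: Suppose that such vectors exist and that (1) holds. At these vectors the terms on the left of (1) are nonpositive and those on the right are nonnegative, so all vanish. A linear functional that has one sign on an open set and vanishes at a point of it is zero. Hence all $\lambda_i$ and $p$ are zero, and (1) gives $q=0$.

Suppose that no such vectors exist. The convex cone $\{(u,v_0,\dots,v_n)\mid u\in M,\ v_i\in A_i(u)\}$ then misses the product of $L$ and the open cones in (2). Separation gives $p$ and $\lambda_i$ in the required dual cones, not all zero, such that

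$$\varphi(u):=\inf\Big\{\sum\lambda_i(v_i)\ \Big|\ v_i\in A_i(u)\Big\}-p(u)$$

is nonnegative on $M$. The function $\varphi$ is sublinear, with $\varphi(0)=0$ and $\varphi(u)\le c'\|u\|$, so it is finite. Apply the Hahn–Banach theorem to the finite sublinear function $u\mapsto\inf_{m\in M}\varphi(u+m)$. This gives $q\in M^*$ with $q\le\varphi$. ∎

Let $\mathcal F$ be the space of closed subsets of $\mathbb R$ with its standard (Effros) Borel structure. We use two facts from descriptive set theory.

**Lemma 2.2.** ([8, Theorems 18.18 and 8.47])

(a) *If $S$ is a standard Borel space and a Borel subset of $S\times\mathbb R$ has $\sigma$-compact sections over $S$, then its projection to $S$ is Borel.*

(b) *A Borel subset of $2^{\mathbb N}$ that is invariant under finite changes is meagre or comeagre.*

## 3. A MAXIMAL DERIVATIVE

A derivative enters (1) only through the convex processes that it allows. We therefore compare derivatives by means of these.

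**Definition 3.1.** A *calculus* is a class $\mathcal R$ of pairs $(F,A)$, where $F:X\rightrightarrows Y$ is Lipschitz-like and $A:X\rightrightarrows Y$ is a bounded convex process, such that $(F,A)\in\mathcal R$ implies:

- $(F+\Lambda,A+\Lambda)\in\mathcal R$ for every bounded linear operator $\Lambda$;
- $(F',A)\in\mathcal R$ whenever the graphs of $F$ and $F'$ agree near the origin.

It is *$n$-admissible* if the rule holds whenever the origin is a local proper minimiser of a problem $(P_n)$, all $(G_i,A_i)$ lie in $\mathcal R$, and $L$ and $M\ne\{0\}$ are as in Section 2.

It is *Borel* if, for Euclidean $X,Y$ and every $A$, the set $\{F\mid(F,A)\in\mathcal R\}$ is Borel in the space of closed-valued Lipschitz maps. That space carries the topology of locally uniform convergence of the functions $(x,y)\mapsto\operatorname{dist}(y,F(x))$.

**Theorem 3.1.** *Let $n\ge2$. To every map $F:X\rightrightarrows Y$ with $0\in F(0)$ one can assign a map $D^{(n)}F:X\rightrightarrows Y$ so that the following hold.*

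(a) *The graph of $D^{(n)}F$ is a cone, contains that of $D_lF$, and depends only on the graph of $F$ near the origin. The assignment commutes with the addition of bounded linear operators and with linear homeomorphisms of $X$ and $Y$.*

(b) *At a local proper minimiser of $(P_n)$, the rule holds for all bounded convex processes $A_i\subset D^{(n)}G_i$, all open cones $L\subset IT(Q)$ and all closed convex cones $M\subset T^\flat(E)$.*

(c) *The pairs $(F,A)$, with $F$ Lipschitz-like and $A\subset D^{(n)}F$ a bounded convex process, form a Borel $n$-admissible calculus $\mathcal R_n$. No $n$-admissible calculus, Borel or not, properly contains $\mathcal R_n$.*

(d) *$\mathcal R_n$ is not $(n+1)$-admissible.*

**Theorem 3.2.** *No Borel calculus is maximal among the $1$-admissible calculi. No Borel calculus is maximal among the calculi that are $n$-admissible for every $n$.*

We write step lengths as $e^{-s}$. For $V,V'\subset\mathbb R$, the notation $V\subset^*V'$ means that $V\setminus V'$ is bounded above, and $V^\eta:=V+(-\eta,\eta)$. A *half-line* is a set $[s_0,\infty)$. The first lemma contains the main construction.

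**Lemma 3.1.** *For $n\ge2$ there is a family of subsets of $\mathbb R$, called small, with the following properties.*

(i) *If $V$ is small, so are its translates, every $V'\subset^*V$, and $V^\eta$ for some $\eta>0$.*

(ii) *Some finite collection of small sets covers a half-line, but no $n+1$ small sets do.*

(iii) *If $V$ is not small and $\delta>0$, there are $n$ small sets which together with $V^\delta$ cover a half-line.*

(iv) *The closed small sets form a Borel subset of $\mathcal F$.*

PROOF: *Independent colourings.* With $|\cdot|$ denoting Lebesgue measure, put

$$d(V):=\sup_{R>0}\ \limsup_{T\to\infty}\frac{|V^R\cap[0,T]|}{T},\qquad \theta:=\frac1{(n+1)n^{n+1}}.$$

The function $d$ is subadditive and monotone for $\subset^*$, and $d(V^R)=d(V)$. Call $V$ *null* if $d(V)=0$.

For $\alpha\in(0,1)$, partition $[0,\infty)$ into the colour classes

$$\Gamma_i(\alpha):=\{s\ge0\mid\lfloor ns^\alpha\rfloor\equiv i \pmod n\},\qquad1\le i\le n.$$

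There are $O(T^\alpha)$ changes of colour in $[0,T]$. The points of change therefore form a null set, and $\Gamma_i(\alpha)^R\setminus\Gamma_i(\alpha)$ is null for every $R$. For distinct $\alpha_1,\dots,\alpha_k$ and any colours,

$$d\big(\Gamma_{i_1}(\alpha_1)\cap\dots\cap\Gamma_{i_k}(\alpha_k)\big)=n^{-k}.\tag{3}$$

Indeed, let $\phi$ be a nonzero integer combination of the functions $s^{\alpha_j}$, with largest exponent $\alpha$. Then $\phi'$ is eventually monotone and of order $s^{\alpha-1}$, so integration by parts gives $\int_0^T\exp(2\pi\sqrt{-1}\,\phi(s))\,ds=O(T^{1-\alpha})$. By Weyl's criterion, $(s^{\alpha_1},\dots,s^{\alpha_k})$ is equidistributed modulo one, and (3) follows.

Set

$$\Sigma(V):=\{\beta\in(0,1)\mid V\setminus\Gamma_j(\beta)\text{ is null for some }j\}.$$

By (3), and because $n\ge2$, the set $\Sigma(V)$ is finite whenever $d(V)>0$. Moreover,

$$\text{if } V\setminus (V')^R \text{ and } V'\setminus V^R \text{ are null, then } d(V)=d(V') \text{ and } \Sigma(V)=\Sigma(V').\tag{4}$$

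*The family.* Fix a Borel surjection $\alpha\mapsto(r(\alpha),W(\alpha),N(\alpha))$ from $(0,1)$ onto $\mathbb N\times\mathcal F\times\mathcal F$. Such a map can be read off from the binary digits of $\alpha$, since a closed set is determined by the rational open intervals it misses. We call $r(\alpha)$ the *rank* of $\alpha$. Give all of $N(\alpha)$ the first colour, by putting

$$\Gamma_1'(\alpha):=\Gamma_1(\alpha)\cup N(\alpha),\qquad\Gamma_i'(\alpha):=\Gamma_i(\alpha)\setminus N(\alpha)\quad(i\ge2).$$

For $a\in\mathbb Q^n$ define

$$P_i(\alpha):=\big(\Gamma_i'(\alpha)+(-1,1)\big)\setminus W(\alpha),\qquad U(\alpha,a):=\mathbb R\setminus\bigcup_{i=1}^n\big(P_i(\alpha)+a_i\big).$$

If $N(\beta)$ is null, then $(P_j(\beta)+b)\setminus\Gamma_j(\beta)$ is null for every $b$. In that case

$$V\subset^*P_j(\beta)+b\quad\text{implies}\quad\beta\in\Sigma(V).\tag{5}$$

By recursion on the rank, call $\alpha$ *accepted* if $N(\alpha)$ is null and, for every $a\in\mathbb Q^n$, the set $U=U(\alpha,a)$ satisfies:

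- **(A1)** $d(U)\ge\theta$, and $r(\beta)<r(\alpha)$ for all $\beta\in\Sigma(U)$;
- **(A2)** $U\not\subset^*P_j(\beta)+b$ for all accepted $\beta$ of smaller rank, all $j$ and all $b\in\mathbb Q$.

Let $\mathcal J$ consist of the sets $V$ such that either $d(V)<\theta$, or $V\subset^*P_j(\beta)+b$ for some accepted $\beta$, some $j$ and some $b\in\mathbb Q$. From (5), (A1) and (A2) we obtain

$$U(\alpha,a)\notin\mathcal J\qquad\text{for accepted }\alpha\text{ and all }a\in\mathbb Q^n.\tag{6}$$

Call $V$ *small* if $V^\eta\in\mathcal J$ for some $\eta>0$. In particular, null sets are small. Property (i) follows at once; a real translation is approximated by a rational one after halving $\eta$.

*Proof of (ii).* Take an integer $m>1/\theta$. The $m$ sets on which $\lfloor m\sqrt s\rfloor$ is constant modulo $m$ have $d=1/m$. They are therefore small, and they cover $[0,\infty)$.

Now suppose that $n+1$ members of $\mathcal J$ cover a half-line. We may assume that each either has $d<\theta$ or equals some $P_j(\beta)+b$, with $\beta$ accepted and $b$ rational. If one $\beta$ occurs with all $n$ colours, the remaining set $V$ satisfies $U(\beta,a)\subset^*V$ for some $a$. This contradicts (6).

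Otherwise, choose an unused colour for each $\beta$ that occurs. Let $\Gamma$ be the intersection of the corresponding colour classes, or $[0,\infty)$ if no $\beta$ occurs. Each set $P_j(\beta)+b$ of the cover meets $\Gamma$ in a null set. Hence $d(\Gamma)<(n+1)\theta=n^{-(n+1)}$, contrary to (3).

*Proof of (iii).* Let $W$ be the closure of $V^{\delta/3}$. Then $W\notin\mathcal J$, so $d(W)\ge\theta$ and $\Sigma(W)$ is finite. The sets

$$W\setminus(P_j(\beta)+b),\qquad\beta\in\Sigma(W)\text{ accepted},\quad 1\le j\le n,\quad b\in\mathbb Q,\tag{7}$$

are countable in number, and each is unbounded above. Choose $w_m\in W$ with $w_m\ge2^m$, in such a way that each set (7) contains $w_m$ for infinitely many $m$. The set $N:=\bigcup_m[w_m-m,w_m+m]$ is closed and null. Choose $\alpha$ with

$$W(\alpha)=W,\qquad N(\alpha)=N,\qquad r(\alpha)>r(\beta)\ \text{ for all }\beta\in\Sigma(W).$$

We claim that $\alpha$ is accepted. Fix $a\in\mathbb Q^n$, and put $U:=U(\alpha,a)$ and $R:=1+\max|a_i|$. If $[s-R,s+R]\subset\Gamma_i(\alpha)\setminus N$, then by the definitions

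$$s\in U\iff s-a_i\in W.$$

Every $s$ outside a null set satisfies $[s-2R,s+2R]\subset\Gamma_i(\alpha)\setminus N$ for some $i$. Applying the equivalence at $s$ and at $s+a_i$, we see that $U\setminus W^R$ and $W\setminus U^R$ are null. By (4), $d(U)=d(W)$ and $\Sigma(U)=\Sigma(W)$. This gives (A1).

For $m\ge2R$ we have $w_m+a_1\in U$. Indeed, $w_m\notin P_1(\alpha)$ because $w_m\in W$. For $i\ge2$, the interval of radius one about $w_m+a_1-a_i$ lies in $N$, and so misses $\Gamma_i'(\alpha)$.

Now suppose that $U\subset^*P_j(\beta)+b$, with $\beta$ accepted and $b\in\mathbb Q$. Then $\beta\in\Sigma(W)$ by (5), and $w_m\in P_j(\beta)+b-a_1$ for all large $m$. This contradicts the choice of the $w_m$. Thus (A2) holds and $\alpha$ is accepted.

The sets $V_i:=\Gamma_i'(\alpha)\setminus V^\delta$, together with $V^\delta$, cover $[0,\infty)$. They are small, since $V_i^\eta\subset P_i(\alpha)$ for $\eta=\min\{1,\delta/2\}$.

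*Proof of (iv).* The sets in the definition of acceptance arise from colour classes and closed sets by translations, Boolean operations and passage to open neighbourhoods. All of them are $\sigma$-compact, as are their complements. By Lemma 2.2(a), membership in these sets is Borel jointly in the point and the parameters, and $\subset^*$ between two of them is a Borel condition on the parameters. By Fubini's theorem, $d$ is a Borel function of the parameters.

Where $d(U)\ge\theta$, the quantifiers over $\beta$ in (A1) and (A2) may be restricted to the finite set $\Sigma(U)$, by (5). Lemma 2.2(a) and induction on the rank now show that the accepted numbers form a Borel set. The same argument applies to the conditions $V^{1/k}\in\mathcal J$ for $V\in\mathcal F$. ∎

We obtain the derivative from $D_l$ by two changes. A small set of steps is ignored, and balls about $v$ are replaced by translated cones containing $v$.

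**Definition 3.2.** A *target* in $Y$ is a triple $T=(w,O,\rho)$, where $w\in Y$, $O$ is an open cone and $\rho>0$. It *contains* $v$ if $v\in w+O$. The map $F$ *hits $T$ at* $(s,u)$ if

$$\text{there is }y\in F(e^{-s}u)\text{ with }\|y\|<\rho\text{ and }e^sy\in w+O.$$

Otherwise $F$ *misses* $T$ there. Let $S(F,u,T)$ be the set of $s$ for which $F$ hits $T$ at $(s,u)$.

We put $v\in D^{(n)}F(u)$ if, for every target $T$ containing $v$, there is $\delta>0$ such that the set

$$\{s\mid F\text{ misses }T\text{ at }(s,u')\text{ for some }u'\in u+\delta\mathbb B\}$$

is small.

Directly from the definition, for $\tau>0$,

$$S\big(F,\tau u,(\tau w,O,\rho)\big)=S\big(F,u,(w,O,\rho)\big)+\log\tau.\tag{8}$$

Also, if $v\in w+O$ and $w':=(v+w)/2$, then for some $\eta>0$,

$$v\in w'+O\qquad\text{and}\qquad w'+O+\eta\mathbb B\subset w+O.\tag{9}$$

**Lemma 3.2.** *Let $F$ be Lipschitz-like, let $u\in X$, and let $T$ be a target containing $v$. There are a target $T'$ containing $v$ and a number $\delta>0$ with this property: for large $s$, for $|s'-s|<\delta$ and for $u',u''\in u+\delta\mathbb B$, if $F$ hits $T'$ at $(s,u')$, then $F$ hits $T$ at $(s',u'')$.*

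*Consequently, $v\in D^{(n)}F(u)$ if and only if $\mathbb R\setminus S(F,u,T)$ is small for every $T$ containing $v$. Moreover, $D^{(n)}F$ has a closed graph.*

PROOF: Take $T':=(w',O,\frac12\min\{\rho,\rho_0\})$, with $w'$ and $\eta$ as in (9). Let $y$ witness a hit of $T'$ at $(s,u')$. For large $s$ there is $y'\in F(e^{-s'}u'')$ with

$$e^{s'}\|y'-y\|\le\kappa\|e^{s'-s}u'-u''\|.$$

Since $e^{s'}y\in e^{s'-s}w'+O$, a sufficiently small $\delta$ ensures that $e^{s'}y'\in w'+O+\eta\mathbb B$. For large $s$ we also have $\|y'\|<\rho$. This proves the first assertion, and the criterion follows from it.

Let $(u_k,v_k)\to(u,v)$ with $v_k\in D^{(n)}F(u_k)$. For large $k$ the target $T'$ contains $v_k$, and $\mathbb R\setminus S(F,u,T)\subset^*\mathbb R\setminus S(F,u_k,T')$. The latter set is small, so the graph is closed. ∎

The next lemma is the Dubovitskii–Milyutin argument of [9], carried out one step length at a time.

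**Lemma 3.3.** *Let the origin be a local proper minimiser of $(P_n)$, let $u\in IT(Q)\cap T^\flat(E)$, and let $v_0,\dots,v_n$ satisfy (2). There are targets $T_i$ containing $v_i$ such that, for every $\delta>0$ and all large $s$, some $G_i$ misses $T_i$ at $(s,u')$ for some $u'\in u+\delta\mathbb B$.*

PROOF: Take $T_0:=(0,-\operatorname{int}K,1)$. For $i\ge1$ we choose $T_i=(0,O_i,\rho_i)$ with $v_i\in O_i$ and $O_i\cap\rho_i\mathbb B\subset-C_i$. If $v_i=0$, then $0\in\operatorname{int}C_i$ and we can take $O_i=Z_i$. Otherwise, choose a ball $\tau v_i+\eta\mathbb B\subset-C_i$ with $0<\eta<\tau\|v_i\|$. Let $O_i$ be the open cone it generates, and put $\rho_i:=\tau\|v_i\|-\eta$. The required inclusion holds because $C_i$ is convex and contains $0$.

There are $u_s\to u$ with $x_s:=e^{-s}u_s\in Q\cap E$ for large $s$. If every $G_i$ hits $T_i$ at $(s,u_s)$, then $x_s$ is feasible and $F(x_s)$ meets $-\operatorname{int}K$. Proper minimality excludes this for large $s$. ∎

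A *descent set* of a calculus $\mathcal R$ at $u$ is a set $S(F,u,T)$, where $(F,A)\in\mathcal R$ and $T$ contains a point of $A(u)$.

**Lemma 3.4.** *Let $n\ge1$. A calculus is $n$-admissible if and only if, for every space $X$ and every $u\in X\setminus\{0\}$, any $n+1$ of its descent sets at $u$ have an intersection that is unbounded above. The sets need not be distinct.*

PROOF: We use only the first assertion of Lemma 3.2, which does not involve small sets.

Assume the intersection property, and suppose that the rule fails. Take $u$ and $v_i$ from Lemma 2.1. We may assume $u\ne0$. Indeed, if $u=0$ we can replace it by a short nonzero vector of $M$, since the $A_i$ are bounded convex processes and the remaining conditions are open. Take $T_i$ from Lemma 3.3, and then $T_i'$ from Lemma 3.2. These lemmas show that $\bigcap_iS(G_i,u,T_i')$ is bounded above, a contradiction.

Conversely, suppose that $\bigcap_{i=0}^nS(F_i,u,T_i)$ is bounded above, where $(F_i,A_i)\in\mathcal R$ and $T_i$ contains $v_i\in A_i(u)$. Take targets $T_i'=(w_i',O_i,\rho_i')$ and a common $\delta$ from Lemma 3.2. Choose a continuous linear functional $\ell$ with $\ell(u)=1$, and put

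$$c_i:=\tfrac12(v_i+w_i'),\qquad G_i(x):=F_i(x)-\ell(x)c_i,\qquad L:=\{x\mid\|x-\ell(x)u\|<\delta\ell(x)\}.$$

Then $e_i:=v_i-c_i\in O_i$ and $c_i+(O_i\cup\{0\})\subset w_i'+O_i$. Fix $\rho>0$ smaller than all $\rho_i'$ and than the radii in the Lipschitz-like property of the $G_i$.

Every $x\in L$ has the form $e^{-s}u'$ with $e^{-s}=\ell(x)$ and $u'\in u+\delta\mathbb B$. If $x$ is near $0$ and $G_i(x)$ meets $(O_i\cup\{0\})\cap\rho\mathbb B$, then $F_i$ hits $T_i'$ at $(s,u')$, and so $s\in S(F_i,u,T_i)$. Hence

$$\text{for each }x\in L\text{ near }0,\text{ some }G_i(x)\text{ misses }(O_i\cup\{0\})\cap\rho\mathbb B.\tag{10}$$

If every $G_i(0)$ met the open set $O_i\cap\rho\mathbb B$, the Lipschitz-like property would contradict (10). Relabel so that $G_0(0)\cap O_0\cap\rho\mathbb B=\emptyset$. In particular, $0\notin O_0$.

Let $-K$ be the cone generated by a closed ball about $e_0$ contained in $O_0$, and let $-C$ be generated by a smaller concentric ball. Consider $(P_n)$ with no equality constraint, with objective $x\mapsto G_0(x)\cap\rho\mathbb B$, and with

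$$Q:=L\cup\{0\},\qquad C_i:=-\big((O_i\cup\{0\})\cap\rho\mathbb B\big)\quad(1\le i\le n).$$

By (10) and the choice of the index $0$, the origin is a local proper minimiser. The maps of this problem, paired with the processes $A_i-\ell(\cdot)c_i$, belong to $\mathcal R$. The vectors $u,e_0,\dots,e_n$ satisfy the condition of Lemma 2.1 with $M=X$, so the rule fails. Since $e_0\in-\operatorname{int}C$, it fails even if $\lambda_0$ is only required to lie in $C^*$. ∎

**PROOF OF THEOREM 3.1.** (a) Sets that are bounded above are small, so $D_lF\subset D^{(n)}F$. The graph is a cone by (8) and Lemma 3.1(i). The derivative is local because it suffices to test targets with arbitrarily small $\rho$. Adding $\Lambda$ changes $e^sy$ by $\Lambda u'$, which is close to $\Lambda u$, and changes $y$ by a vector tending to zero. These errors are absorbed by (9) and by halving $\rho$. Finally, linear homeomorphisms preserve open cones and neighbourhoods of the origin.

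(b) If the rule failed, Lemmas 2.1 and 3.3 and Definition 3.2 would give $n+1$ small sets covering a half-line. This contradicts Lemma 3.1(ii).

(c) By (a) and (b), $\mathcal R_n$ is an $n$-admissible calculus.

To see that it is Borel, let $X$ and $Y$ be Euclidean. Since $D^{(n)}F$ has a closed graph, the inclusion $A\subset D^{(n)}F$ can be tested on countably many pairs $(u,v)$. For each pair, by (9), it suffices to use targets with $w$ and $\rho$ rational and with $O$ generated by a rational ball. For fixed $u$ and $T$, the set of $(F,s)$ such that $F$ misses $T$ at $(s,u)$ is closed. Thus $F\mapsto\mathbb R\setminus S(F,u,T)$ is a Borel map into $\mathcal F$, and Lemmas 3.1(iv) and 3.2 apply.

For maximality we need test functions. Let $u\ne0$ and let $V$ be small. Choose $\eta>0$ with $V^\eta$ small, and put

$$\psi(s):=\max\{0,1-\operatorname{dist}(s,V)/\eta\},\qquad f_V(x):=\|x\|\,\psi\Big(\log\frac{\|u\|}{\|x\|}\Big),\qquad f_V(0):=0.$$

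The function $f_V$ is Lipschitz. For each $u'\neq0$, the function $s\mapsto f_V(e^{-s}u')$ vanishes outside a translate of $V^\eta$. Hence $(f_V,0)\in\mathcal R_n$ by Lemma 3.2. The target $(\|u\|,(-\infty,0),1)$ contains $0$, and $f_V$ misses it at $(s,u)$ for every $s\in V$. Therefore

$$\text{every small set is disjoint from some descent set of }\mathcal R_n\text{ at }u.\tag{11}$$

Let $\mathcal R\supset\mathcal R_n$ be an $n$-admissible calculus, let $(F,A)\in\mathcal R$, and let $v\in A(u)$ with $u\ne0$. Suppose that $v\notin D^{(n)}F(u)$. By Lemma 3.2, the set $V:=\mathbb R\setminus S(F,u,T)$ is not small for some target $T$ containing $v$. With $T'$ and $\delta$ from that lemma, $S(F,u,T')\cap V^\delta$ is bounded above.

Lemma 3.1(iii) supplies small sets $V_1,\dots,V_n$ which, with $V^\delta$, cover a half-line. By (11) there are descent sets $S_i$ at $u$ disjoint from $V_i$. Then $S(F,u,T')\cap S_1\cap\dots\cap S_n$ is bounded above, contrary to Lemma 3.4.

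Thus $A(u)\subset D^{(n)}F(u)$ for $u\ne0$. If $v\in A(0)$, take $u'\ne0$ and $v'\in A(u')$, and let $\tau\downarrow0$ in $v+\tau v'\in A(\tau u')$. Closedness of the graph gives $v\in D^{(n)}F(0)$. Hence $\mathcal R=\mathcal R_n$.

(d) Take finitely many small sets covering a half-line, and consider the first partial union $V$ that is not small. It is a union of two small sets, and so is $V^\delta$ for some $\delta>0$. By Lemma 3.1(iii), some $n+2$ small sets cover a half-line. Now apply (11) and Lemma 3.4. ∎

**PROOF OF THEOREM 3.2.** Let $\mathcal R$ be a Borel calculus that is maximal in one of the two senses. For $I\subset\mathbb N$ put

$$J_I:=\bigcup_{m\in I}[m,m+1],\qquad g_I(x):=\begin{cases}x\min\{1,\operatorname{dist}(-\log x,J_I)\},&x>0,\\0,&x\le0.\end{cases}$$

These functions are Lipschitz and depend continuously on $I\in2^{\mathbb N}$. So $\mathcal A:=\{I\mid(g_I,0)\in\mathcal R\}$ is Borel. By locality, it is invariant under finite changes.

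Let $I\notin\mathcal A$ be infinite. Adjoin to $\mathcal R$ all pairs $(G,\Lambda)$ with $\Lambda$ linear and with the graph of $G$ equal to that of $g_I+\Lambda$ near the origin. The result is a strictly larger calculus. By maximality and Lemma 3.4, it has descent sets at some $u\in\mathbb R\setminus\{0\}$ whose intersection is bounded above. There are two such sets in the first case, and finitely many in the second. By (8) we may take $u=\pm1$.

At $u=-1$ every new descent set contains a half-line, so the admissibility of $\mathcal R$ forces $u=1$. There every new descent set $S'$ satisfies $J_I\subset^*S'$. The sets in question can be neither all new nor all old. It follows that $S_I\cap J_I$ is bounded above, where $S_I$ is a descent set of $\mathcal R$ at $1$ in the first case, and a finite intersection of such sets in the second.

Suppose that $I$ and $\mathbb N\setminus I$ are both infinite and both outside $\mathcal A$. Then $S_I\cap S_{\mathbb N\setminus I}$ is bounded above, contrary to Lemma 3.4. So $\mathcal A$ and its image under complementation cover all but countably many points of $2^{\mathbb N}$. Hence $\mathcal A$ is not meagre. By Lemma 2.2(b), it contains an intersection of dense open sets $\mathcal U_1,\mathcal U_2,\dots$.

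We build $I,I'\in\mathcal A$ by extending two finite binary words of equal length. At stage $k$, extend the first word so that all its continuations lie in $\mathcal U_k$, while adding only zeros to the second. Add three zeros to both, and repeat with the roles exchanged. Every element of $I$ then differs from every element of $I'$ by more than three.

For the target $(1,(-\infty,0),1)$, the descent sets of $g_I$ and $g_{I'}$ at $1$ lie in $J_I+(-1,1)$ and $J_{I'}+(-1,1)$ respectively. They are disjoint, which contradicts Lemma 3.4. ∎

## 4. CONCLUDING REMARKS

The rule for $D^{(n)}$ is strictly stronger than that for $D_l$, already on the line. Let $\psi(s):=\max\{0,1-\operatorname{dist}(s,\{1,4,9,\dots\})\}$ and

$$f(x):=-x+3|x|\,\psi(-\log|x|),\qquad f(0):=0.$$

Take every $G_i$ equal to $f+\mathbb R_+$, every ordering and constraint cone equal to $\mathbb R_+$, and $Q=E=L=M=\mathbb R$. Then $D_lG_i(u)=[3|u|-u,\infty)$, and (1) holds with any nonnegative multipliers $\lambda_i$. Since $\psi$ vanishes off a null set, $D^{(n)}G_i(u)\supset[-u,\infty)$. Theorem 3.1(b) therefore shows that the origin is not a minimiser.

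One cannot replace "maximal" by "largest". If $I$ is the set of squares, the calculus generated by $(g_I,0)$ is admissible for every $n$, by Lemma 3.4. One of its descent sets is null, so it is not contained in $\mathcal R_n$. No $n$-admissible calculus contains both.

The adjacent cone is needed for any gain from ignoring step lengths. Suppose that a descent set at $u\ne0$ omits a sequence $s_k\to\infty$. In the second half of the proof of Lemma 3.4, use the corresponding pair $n+1$ times and add an equality constraint with $E=\{0\}\cup\{e^{-s_k}u\mid k\ge1\}$. The rule then fails for $M=\mathbb R_+u$, which lies in the contingent cone of $E$. So if every closed convex subcone of the contingent cone is allowed, each descent set must contain a half-line, as it does for $D_l$.

Our maximality statement concerns Lipschitz-like maps and rules that apply one notion of derivative to each map separately. It does not cover rules that differentiate $(F,G_1,\dots,G_n)$ jointly, or that give one map a privileged derivative. Finally, $D^{(n)}$ depends on the coding chosen in Lemma 3.1. It marks a limit of the method and is not intended for computation.
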